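\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\|#1\|}
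\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{How Long Does It Take a ResNet to Match a Linear Predictor?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A residual unit followed by a linear output neuron has no local minimum worse
than the best linear predictor, whatever the residual branch computes. We ask
whether gradient-based training attains this level, and at what cost. Coming
within $\epsilon$ of a linear predictor of norm $R$ takes
$\Ocal(R^2/\epsilon)$ gradient steps for a linear model. We prove that for the
residual network, it takes $\exp(\Theta(R^2/\epsilon))$ steps in the worst
case. The lower bound holds for stochastic gradient descent from Gaussian
initialization, with polynomially small step sizes and weight decay, even
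though the labels are exactly linear and the branch is bounded and smooth. The
upper bound is attained by perturbed gradient descent with decreasing weight
decay. It holds from every initialization, provided that the network has more
inputs than outputs. Under the same condition, plain gradient descent with any
sufficiently small weight decay succeeds from almost every initialization, for
all the usual smooth architectures. The dimension condition is sharp, and
without weight decay, gradient flow can fail forever in every dimension.
\end{abstract}

\section{Introduction}

A residual network \citep{he2016deep} is assembled from units which add a
trainable correction to their input. The reason usually given for this design
is that such a unit is safe to insert: the correction can be zero, so the
larger network should do at least as well as the smaller one. As a statement
about what the network can express, this is immediate. It is much less clear
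as a statement about the outcome of training.

\citet{shamir2018resnets} isolated the basic instance of the question, by
inserting a single unit below a linear predictor:
\begin{equation}\label{eq:net}
\bx~\mapsto~W\left(\bx+Vf_\theta(\bx)\right).
\end{equation}
Here the \emph{branch} $f_\theta$ is arbitrary, and may itself be a deep
network. He proved that for scalar outputs, every local minimum of the loss is
at least as good as every linear predictor. He also explained why this falls
short of a training guarantee. The weights may drift to infinity, where nearly
stationary points can be poor, and a regularizer which stops the drift can
create poor local minima of its own. His polynomial-time guarantee for
stochastic gradient descent (SGD) is therefore for a different model, in which
the skip connection goes straight to the output. This leaves two questions.
Does the same guarantee hold for \eqref{eq:net}? And is there any
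regularization under which gradient methods are sure to reach the level of
linear predictors?

In this paper we answer both. The answer to the first is no, by an exponential
margin. We give a problem which a linear predictor of norm $R$ solves exactly,
and a bounded smooth branch, for which SGD from Gaussian initialization keeps
a constant loss for $\exp(\Omega(R^2))$ steps. This happens with probability
about $1/2$ for one output, and with probability close to $1$ for many
outputs. On the same problem, $\poly(R)$ steps suffice if the unit is removed,
or if the skip connection is moved to the output.

The answer to the second question is yes, precisely when the input dimension
$d$ exceeds the output dimension $k$. In that case ordinary weight decay
works. For the usual smooth architectures, any sufficiently small fixed amount
makes gradient descent competitive with linear predictors from almost every
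initialization. Moreover, if the weight decay is halved whenever training
stalls, then accuracy $\epsilon$ is reached after $\Ocal(R^2/\epsilon)$
halvings, whatever the branch is. The resulting iteration bound,
$\exp(\Ocal(R^2/\epsilon))$, matches our lower bound up to the constant in the
exponent. Thus, in the worst case, one residual unit exponentiates the running
time of gradient descent on the linear model.

We set up the problem in \secref{sec:setting}, and state the lower bound in
\secref{sec:lower} and the positive results in \secref{sec:upper}.
\secref{sec:never} shows that training can fail permanently if $d\le k$, or if
there is no weight decay. The proofs are collected in \secref{sec:proofs}.

\subsection*{Related Work}

The landscape theorem of \citet{shamir2018resnets} was extended by
\citet{kawaguchi2019depth} to vector outputs, and to comparators which are
linear in both $\bx$ and $f_\theta(\bx)$. \citet{yun2019deep} treated several
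units under geometric conditions on the critical point. Neither paper analyzes
a training algorithm, and the former notes that regularization does not
resolve the difficulty with large norms, since it can add local minima.
Training guarantees for nonlinear residual networks are available for
particular branches, under assumptions such as a teacher model, large width or
linearly independent inputs
\citep{liu2019towards,allen2019resnet,macdonald2022skip}. We follow the first
line of work in leaving the branch and the data unspecified.

It is known that the absence of bad local minima does not exclude descent
paths to infinity. \citet{liang2019revisiting} remove both obstacles with a
tailored regularizer, for certain networks whose width exceeds the sample
size. \citet{do2026gradient} prove that divergent gradient flows of definable
losses converge in direction, which does not by itself bound the limiting
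loss. Gradient descent is known to need time exponential in the dimension on
some non-convex functions \citep{du2017exponential}, where perturbations
remove the difficulty, and exponential in the depth on one-dimensional linear
networks \citep{shamir2019exponential}. Our lower bound has one residual unit
and a fixed dimension, and it survives perturbations.

Several ingredients of our proofs are borrowed. Perturbing along the kernel of
a factor is a standard device in low-rank optimization
\citep{burer2003nonlinear}, and is used by \citet{kawaguchi2019depth}. Our
comparison with linear predictors starts from the convexity argument of
\citet{shamir2018resnets}. Controlling the norm of critical points by varying
the coefficient of a penalty is a form of the monotonicity trick of
\citet{struwe1988existence}. The negative results use variants of the
balancedness identities of \citet{arora2018optimization} and
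\citet{du2018algorithmic}, and a drift argument in the style of
\citet{hajek1982hitting}.

\section{Setting and Preliminaries}\label{sec:setting}

Vectors are written in bold. We use $\norm{\cdot}$ for the Euclidean and
spectral norms, $\norm{\cdot}_{Fr}$ for the Frobenius norm and
$\norm{\cdot}_*$ for the nuclear norm. In \eqref{eq:net} we have
$\bx\in\reals^d$, $f_\theta(\bx)\in\reals^m$ and $W\in\reals^{k\times d}$. All
parameters are collected in one finite-dimensional vector $\bz=(W,V,\theta)$.
If $k=1$ we write $W=\bw^\top$, and if $m=1$ we write $V=\bv$. The loss of the
network, its regularized version, and the loss of a linear predictor are
\[
F(\bz)=\E\left[\ell(W(\bx+Vf_\theta(\bx));y)\right],\qquad
F_\lambda(\bz)=F(\bz)+\frac{\lambda}{2}\norm{\bz}^2,\qquad
F_{lin}(W)=\E\left[\ell(W\bx;y)\right].
\]
The expectation may be over a population or over a training set.

\begin{assumption}\label{ass:main}
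The loss $\ell(\cdot\,;y)$ is non-negative, convex and twice continuously
differentiable, with Hessian at most $I$. Moreover,
$\E[\bx\bx^\top]\preceq I$, and both $\E[\ell(\mathbf{0};y)]$ and
$\norm{f_\theta}_2:=(\E\norm{f_\theta(\bx)}^2)^{1/2}$ are finite.
\end{assumption}

This assumption is in force throughout, and all our counterexamples satisfy
it. Replacing $I$ by multiples of $I$ would only change constants. It implies
that $F$ is twice continuously differentiable in $(W,V)$. Regularity in
$\theta$ will be assumed only where stated.

The algorithms we consider have the form
\begin{equation}\label{eq:alg}
\bz_{t+1}=\bz_t-\eta_t\left(\bg_t+\lambda_t\bz_t+\bxi_t\right).
\end{equation}
Here $\bg_t$ is the gradient at $\bz_t$ of the loss on a fresh example or
mini-batch, or the exact gradient $\nabla F(\bz_t)$. The optional perturbation
$\bxi_t$ has conditional mean zero and norm at most $1$. The step sizes
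$\eta_t\ge0$ and the weight decay coefficients
$\lambda_0\ge\lambda_1\ge\dots\ge0$ may depend on the past.

\begin{definition}
An algorithm of the form in \eqref{eq:alg} is an \emph{$\alpha$-small gradient
method} if $\eta_t\le\alpha$ and $\lambda_t\le\alpha$ for all $t$.
\end{definition}

For our positive results, the following weak form of second-order stationarity
will suffice.

\begin{definition}
For $\lambda\in(0,1]$, a point $\bz$ is \emph{$\lambda$-stationary} if
\[
\norm{\nabla_{W,V}F_\lambda(\bz)}\le\frac{\lambda}{1+\norm{f_\theta}_2}
\qquad\text{and}\qquad
\nabla^2_{W,V}F_\lambda(\bz)\succeq-\lambda I .
\]
\end{definition}

In particular, every local minimum of $F_\lambda$ is $\lambda$-stationary.

\section{An Exponential Lower Bound}\label{sec:lower}

Our first result concerns the squared loss $\ell(p;y)=\frac12(p-y)^2$, with one
output, one residual feature and a scalar parameter $\theta$.

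\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Fix
$d\ge1$ and a compact set $\Kcal$ of points $(\bw,\bv,\theta)$ satisfying
$w_1+v_1<0$. For every sufficiently large $R$, there are
\begin{itemize}
\item a distribution on $[-1,1]^d\times\{-1,1\}$ under which $y=Rx_1$, and
\item a smooth branch $f_\theta$, bounded by $1$ together with its first three
derivatives in $\theta$,
\end{itemize}
such that every $R^{-C_0}$-small gradient method started in $\Kcal$ satisfies,
with probability at least $1-e^{-R^2}$,
\[
F(\bz_t)~\ge~\frac18\qquad\text{for all }t\le\exp(c_0R^2).
\]
If the gradients are exact and unperturbed, and $\lambda_t\ge\exp(-c_0R^2)$
throughout, then this holds for all $t$.
\end{theorem}

Suppose that $\bw$ and $\bv$ are initialized independently from centered
Gaussians, or that $\bw$ is Gaussian and $\bv=\mathbf{0}$. Then $\Kcal$ can be
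chosen to have probability arbitrarily close to $1/2$. By comparison, SGD on
the linear model reaches any fixed accuracy in $\poly(R)$ steps, even with
step size $R^{-C_0}$. By \citet[Thm.~4]{shamir2018resnets}, so does projected
SGD on $\bx\mapsto\bw^\top\bx+vf_\theta(\bx)$, with the very same branch.

The mechanism is simple. The feature $f_\theta$ mixes the label with a useless
constant. As $\theta$ increases the feature becomes slightly cleaner and much
smaller, so that the loss improves by about $K/R^2$ each time the feature is
halved, where $K$ is a large constant. To use a smaller feature, the network
needs a larger coefficient $\bw^\top\bv$. This pushes $w_1$ away from zero with
a force of order $K/(R^2|w_1|)$, whereas the pull towards the linear solution
$w_1=R$ is only of order $1/R$. Hence a negative $w_1$ settles near $-K/R$ and
cannot change sign. All further progress must come from the growth of $\bv$,
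which lowers the loss by only $\Ocal(\log(t)/R^2)$ in $t$ steps. Most of the
proof is devoted to showing that neither the other coordinates nor the noise
offer a way around this trap.

With one output, a few restarts would avoid the trap. With many outputs, the
probability of avoiding it becomes exponentially small.

\begin{corollary}\label{cor:multi}
Fix $d$, $k$ and $\delta>0$, and let $m=k$ and $\theta\in\reals^k$. Initialize
$\theta$ at a fixed point, and $W,V$ with independent centered Gaussian
entries ($V=0$ is also allowed). For every sufficiently large $R$, there is a
problem with a branch bounded by $1$, on which a linear predictor of Frobenius
norm at most $2\sqrt{k}R$ has zero loss, and on which every
$R^{-C_0-1}$-small gradient method satisfies, with probability at least
$1-e^{-k/8}-\delta$, that $F(\bz_t)\ge1/32$ for all $t\le\exp(c_0R^2)$.
\end{corollary}

\begin{remark}[Dependence on the accuracy]\label{rem:scale}
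Fix $\epsilon\le1/8$ and let $\beta=\sqrt{8\epsilon}$. In \thmref{thm:lower},
multiply the labels and the initial point by $\beta$, and replace $f_\theta$
by $f_{\theta/\beta}/\beta$. This multiplies the iterates by $\beta$ and the
loss by $\beta^2$. The perfect linear predictor now has norm $R'=\beta R$, and
the loss stays at least $\epsilon$ for $\exp(c_0R'^2/(8\epsilon))$ steps.
\end{remark}

\begin{remark}[Scope]
The branch in \thmref{thm:lower} is constructed for the purpose. The theorem
rules out polynomial guarantees which hold for all bounded smooth branches,
and does not say that common branches are slow. It also does not cover large
step sizes or weight decay, adaptive methods, or initializations tailored to
the problem.
\end{remark}

\section{Success with Weight Decay}\label{sec:upper}

We now show that the delay in \thmref{thm:lower} is essentially the worst that
can happen. Everything rests on the following inequality, which involves no
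Lipschitz constant of the network.

\begin{theorem}\label{thm:key}
Suppose $d>k$, and let $\bz=(W,V,\theta)$ be $\lambda$-stationary. Then for
every $R\ge1$, every $W^*$ with $\norm{W^*}_{Fr}\le R$ and every
$U^*\in\reals^{k\times m}$,
\[
F(\bz)~\le~\E\left[\ell(W^*\bx+U^*f_\theta(\bx);y)\right]
+4\sqrt{\lambda}\left(R\norm{V}_{Fr}+\norm{U^*}_*\right)+\lambda R^2 .
\]
In particular,
$F(\bz)\le F_{lin}(W^*)+4R\sqrt{\lambda\norm{\bz}^2}+\lambda R^2$.
\end{theorem}

In words, a $\lambda$-stationary point can be poor only if it pays a
substantial penalty $\lambda\norm{\bz}^2$. We state the consequences for
$U^*=0$. The general form shows that they are not obtained by suppressing the
branch, since the network also competes with linear functions of its own
learned features.

The penalty need not be small for a given $\lambda$, as the last part of
\thmref{thm:lower} indicates. However, it cannot be large for too many scales
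of $\lambda$. Halving $\lambda$ removes half of the penalty from the
objective, and the objective is non-negative. This leads to the following
procedure.

\begin{definition}
Let $\lambda_n=2^{-n}\lambda_0$. An \emph{annealed sequence} started at
$\bz^{(-1)}$ is a sequence $\bz^{(0)},\bz^{(1)},\ldots$ in which $\bz^{(n)}$
is $\lambda_n$-stationary and
$F_{\lambda_n}(\bz^{(n)})\le F_{\lambda_n}(\bz^{(n-1)})+\lambda_n$.
\end{definition}

\begin{theorem}\label{thm:anneal}
Suppose $d>k$. Let $R\ge1$, $\epsilon\in(0,1]$ and
$0<\lambda_0\le\epsilon/(4R^2)$. Take any starting point, and let
$\bar F\ge2$ bound its value under $F_{\lambda_0}$.
\begin{enumerate}
\item Every annealed sequence satisfies
\[
F(\bz^{(n)})~\le~\min_{\norm{W}_{Fr}\le R}F_{lin}(W)+\epsilon
\qquad\text{for all}\quad n\ge\frac{512R^2}{\epsilon}+4\log\bar F+2 .
\]
\item Suppose also that $F$ is $C^3$, and that $\norm{f_\theta}_2$, $F$ and
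the first three derivatives of $F$ are bounded by $B(1+\norm{\bz})^q$. Then
with probability at least $1-\delta$, perturbed gradient descent, with the
weight decay halved between stages, reaches such a point within
\[
\poly\left(B,\bar F,\frac{1}{\lambda_0},\log\frac{\dim\bz}{\delta}\right)
\cdot\exp\left(\Ocal\left(\frac{R^2}{\epsilon}\right)\right)
\]
gradient steps, where the hidden constants depend only on $q$.
\end{enumerate}
\end{theorem}

The problems of Remark~\ref{rem:scale} satisfy the hypothesis of the second
part with $q=4$, and with $B,\bar F$ independent of $R$. Moreover, the
algorithm can be run as an $\alpha$-small gradient method at the cost of a
factor $\poly(1/\alpha)$. Hence for each fixed $\epsilon\le1/8$ and large $R$,
the worst-case complexity of this class of methods is
$\exp(\Theta(R^2/\epsilon))$, with absolute constants in the exponent.

For concrete architectures, neither annealing nor perturbations are needed for
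eventual success. We call $F$ \emph{definable} if it is definable in an
o-minimal expansion of the real field \citep{dries1996geometric}. This is the
case for a finite training set, whenever the loss and the branch are built
from arithmetic operations, $\exp$, $\log$, roots and maxima. Examples include
branches of any depth with ReLU, tanh, softplus or SiLU activations, softmax
attention and normalization layers.

\begin{theorem}\label{thm:constant}
Suppose $d>k$, and that $F$ is continuous and definable. Fix $\epsilon>0$ and
$\bar F>0$. Then for every sufficiently small $\lambda>0$:
\begin{enumerate}
\item Every local minimum $\bz$ of $F_\lambda$ with $F_\lambda(\bz)\le\bar F$
satisfies $F(\bz)\le\inf_WF_{lin}(W)+\epsilon$.
\item If $F$ is $C^2$, then for every sufficiently small constant step size
and almost every $\bz_0$ with $F_\lambda(\bz_0)\le\bar F$, gradient descent on
$F_\lambda$ converges to a point $\bz$ with
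$F(\bz)\le\inf_WF_{lin}(W)+\epsilon$.
\end{enumerate}
\end{theorem}

How small $\lambda$ must be depends on the branch, and by \thmref{thm:lower}
it may have to be exponentially small. If the penalty is made to grow more
slowly, a single regularizer serves all branches at once.

\begin{corollary}\label{cor:log}
Suppose $d>k$, and let $\tau\in(0,1]$ and $R\ge1$. For every branch, every
local minimum $\bz$ of $F(\bz)+\frac{\tau}{2}\log(1+\norm{\bz}^2)$ satisfies
$F(\bz)\le\min_{\norm{W}_{Fr}\le R}F_{lin}(W)+4R\sqrt\tau+\tau R^2$.
\end{corollary}

\section{When Training Never Catches Up}\label{sec:never}

The results of the previous section use a dimension condition and a
regularizer. The condition $d>k$ cannot be relaxed, even for a branch made of
one ReLU neuron. The obstruction is the sign of a determinant, much as for
linear residual networks \citep{bartlett2018gradient}. We note that the
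example in \citet{shamir2018resnets} of a bad local minimum created by weight
decay has $d=k=1$.

\begin{example}\label{ex:det}
Let $d\le k$, let $\bx$ be uniform on $\{-1,1\}^d$, and let the target be
$(\bx,\mathbf{0})\in\reals^k$, with the squared loss. Then $\min F_{lin}=0$.
Take $f_\theta(\bx)=\max\{0,\theta^\top\bx\}$, or its cube if a $C^2$ branch
is wanted. Let $W_1$ be the top $d\times d$ block of $W$.

If $\det W_1=0$, the output vanishes in a direction in which the target has
unit variance, so $F\ge1/2$. If $\det W_1<0$, then $W_1$ has a negative
eigenvalue. Since the branch vanishes on at least one point of each pair
$\pm\bx$, we get $F\ge\frac14\norm{W_1-I}_{Fr}^2>\frac14$. Finally, $F=25/64$
at the point with $W_1=\mathrm{diag}(-\frac14,1,\ldots,1)$, all other rows of
$W$ zero, $V=-5\be_1$ and $\theta=\be_1$.

Hence for all small $\lambda\ge0$, the open set
$\{\det W_1<0,\ F_\lambda<1/2\}$ is non-empty, and no continuous descent path
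of $F_\lambda$ leaves it. For $\lambda>0$ it contains a local minimum of
$F_\lambda$, by coercivity. Throughout this set, $F>1/4$.
\end{example}

Without a regularizer, permanent failure is possible in every dimension. Let
$k=1$, $m=d$, $\bx\sim\mathcal{N}(\mathbf{0},I)$ and $y=x_1$, with the squared
loss. Let $H_2,H_3$ be the normalized Hermite polynomials of degrees $2$ and
$3$. For $A>0$, consider the trainable cubic activation
\begin{equation}\label{eq:cubic}
(f_\theta(\bx))_i=A\left(e^{\theta}(x_i+H_2(x_i))+e^{3\theta/4}H_3(x_i)\right),
\qquad\theta\in\reals .
\end{equation}

\begin{theorem}\label{thm:flow}
Fix $d\ge1$ and a compact set $\Kcal$ of points satisfying
$VV^\top\succ\bw\bw^\top$. For every sufficiently large $A$, the gradient flow
$\dot\bz=-\nabla F(\bz)$ from any point of $\Kcal$ satisfies
$F(\bz(t))\ge1/5$ for all $t\ge0$, although $F_{lin}(\be_1)=0$.
\end{theorem}

If the output layer starts at zero and $V$ is Gaussian, then $\Kcal$ can be
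chosen to have probability arbitrarily close to $1$. Here the branch grows
without bound, and $\bw$ shrinks to compensate, which silences the skip
connection. The objective is smooth and definable, so for $d\ge2$,
\thmref{thm:constant} shows that any sufficiently small positive weight decay
removes the failure. We do not know whether unregularized gradient flow can
fail forever from an open set of initializations when $d>k$ and the branch is
bounded.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of \thmref{thm:lower}}

We define a region $\Omega$ on which $F\ge1/8$, show that the dynamics point
inwards near its boundary, and show that the iterates enter it.

Let $\kappa=1/R$. We use four absolute constants, fixed in this order: a small
$\delta\le1/50$, a large $L\ge2$, a small $\rho$ and a large $K$. Next we fix a
small $\sigma\le1/2500$ depending on $\Kcal$. Finally, $R$ is large in terms of
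all of these and of $\Kcal$. Unless stated otherwise, $c$ and $C$ are positive
absolute constants, independent of those among $\delta,L,\rho,K$ which have not
yet been fixed.

The only properties of $\bg_t+\bxi_t$ that we use are
\begin{equation}\label{eq:oracle}
\E[\bg_t+\bxi_t\mid\text{past}]=\nabla F(\bz_t)
\qquad\text{and}\qquad
\norm{\bg_t+\bxi_t}\le R\,(1+g_{\max}(\bz_t)),
\end{equation}
where $g_{\max}(\bz)$ is the largest gradient norm of a single example. The
spare factor of $R$ accommodates the rescalings in Remark~\ref{rem:scale} and
Corollary~\ref{cor:multi}.

\paragraph{The construction.}
Let $y,x_2,\ldots,x_d$ be independent uniform signs, and let $x_1=\kappa y$.
Define
\[
f_\theta(\bx)=s\cdot\left(Rx_1\cos\phi+\sin\phi\right),\qquad
s=\sigma e^{-\kappa\theta},\qquad\phi=\frac\pi4-K\kappa^3\theta .
\]
To make the branch bounded, replace the factor $s$ by $\omega(s)$, where
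$\omega$ is a fixed smooth non-decreasing function with $\omega(s)=s$ for
$s\le1/2$ and $\omega(s)=2/3$ for $s\ge1$. Then $|f_\theta|\le1$ on the support
of the data, and its first three derivatives in $\theta$ are $\Ocal(\kappa)$.
Values off the support play no role. All points considered below have $s<1/2$,
so we compute with the untruncated formula.

Write $\bw=(-a,\bw_\perp)$ and $\bv=(-\nu,\bv_\perp)$, and let
\[
p=s\,\bw^\top\bv,\qquad b=1+\kappa a,\qquad r=b\cos\phi-p,\qquad
D=b-p\cos\phi=b\sin^2\phi+r\cos\phi .
\]
The prediction error is
$(p\cos\phi-b)y+p\sin\phi+\bw_\perp^\top(x_2,\ldots,x_d)$, and the random
variables $y,1,x_2,\ldots,x_d$ are orthonormal. Therefore
\begin{equation}\label{eq:F}
F=\Lambda+\frac12b^2\sin^2\phi,\qquad\text{where}\qquad
\Lambda=\frac12\left(r^2+\norm{\bw_\perp}^2\right).
\end{equation}
For a function $h$, write $\dot h=-\inner{\nabla h,\nabla F}$. Differentiation
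gives
\begin{equation}\label{eq:ode}
\begin{gathered}
\dot a=sr\nu-\kappa D,\qquad\dot\nu=sra,\qquad
\dot\bw_\perp=sr\bv_\perp-\bw_\perp,\qquad\dot\bv_\perp=sr\bw_\perp,\\
\dot\theta=\kappa\left(K\kappa^2bp\sin\phi-rp\right).
\end{gathered}
\end{equation}
We work with four combinations, chosen so that the explicit terms in $r$
cancel:
\begin{align*}
N&=\nu^2-a^2+\frac1\sigma,&
M&=\norm{\bv_\perp}^2-\norm{\bw_\perp}^2+L\Lambda+\frac1{4\sigma},\\
S&=s\sqrt N\,e^{-\kappa^2\norm{\bw}^2/2},&
E&=s\,e^{-\kappa^2\norm{\bv}^2/2}.
\end{align*}
By \eqref{eq:ode}, $\bv^\top\dot\bv=rp$ and
$\bw^\top\dot\bw=rp-\kappa aD-\norm{\bw_\perp}^2$. It follows that
\begin{equation}\label{eq:slow}
\begin{gathered}
\dot N=2\kappa aD,\qquad
\dot M=2\norm{\bw_\perp}^2+L\dot\Lambda,\qquad
\frac{\dot E}{E}=-K\kappa^4bp\sin\phi,\\
\frac{\dot S}{S}=\kappa^2\left(\kappa aD+\norm{\bw_\perp}^2
-K\kappa^2bp\sin\phi\right)+\frac{\kappa aD}{N}.
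\end{gathered}
\end{equation}
Define
\[
h_1=\frac MN,\qquad h_2=\frac{(1+S^2)\Lambda}{\delta^2},\qquad
h_3=\frac{\kappa S}{\rho},\qquad h_4=\frac{\sqrt\sigma}{4S},\qquad
h_5=\frac{E}{4\sigma},
\]
and
\[
\Omega=\left\{\bz:~a,\nu,N>0,\quad\left|\phi-\frac\pi4\right|\le\frac\pi{12},
\quad h_j\le1\text{ for }j=1,\ldots,5\right\}.
\]
On $\Omega$ we have $b\ge1$ and $\sin\phi\ge1/2$, so $F\ge1/8$ by \eqref{eq:F}.

\begin{lemma}\label{lem:geometry}
On $\Omega$ we have
\begin{gather*}
\nu\ge\frac{1}{50\sqrt\sigma},\qquad\norm{\bv_\perp}\le C\nu,\qquad
c\nu^2\le N\le C\nu^2,\qquad N\ge\frac1{4\sigma},\\
cS\le s\nu\le CS,\qquad c\le Sa\le C,\qquad
\max\{1,S\}\cdot\norm{\bw_\perp}\le2\delta,\\
1\le b\le1.1,\qquad\frac13\le p\le2,\qquad\frac15\le D\le1,\qquad s\le\frac14 .
\end{gather*}
\end{lemma}

\begin{proof}
Since $h_2\le1$, each of $|r|$, $\norm{\bw_\perp}$ and $S\norm{\bw_\perp}$ is
at most $2\delta$. Hence $1/3\le p\le b+2\delta$. Since $h_1\le1$ and $L\ge2$,
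we have $N\ge\norm{\bv_\perp}^2+1/(4\sigma)$, and so
\begin{equation}\label{eq:cone}
a^2+\norm{\bv_\perp}^2\le\nu^2+1/\sigma .
\end{equation}
If $\kappa\norm{\bv}\ge1$, this gives $\nu\ge R/2$. Otherwise $h_5\le1$ gives
$s\le7\sigma$, so by \eqref{eq:cone} and the Cauchy--Schwarz inequality,
\[
\frac1{21\sigma}\le\frac ps=a\nu+\bw_\perp^\top\bv_\perp
\le(\nu+1)\sqrt{\nu^2+1/\sigma}.
\]
In both cases $\nu\ge1/(50\sqrt\sigma)$. Consequently
$\norm{\bv_\perp}\le C\nu$ and $N\le C\nu^2$. Using $h_4\le1$, we also get
$s\nu\ge cS\ge c\sqrt\sigma$.

The identity $a=p/(s\nu)-\bw_\perp^\top\bv_\perp/\nu$ now gives
$a\le C(2+\kappa a)/\sqrt\sigma+C$. For large $R$ this implies
$a\le C/\sqrt\sigma$. Hence $b\le1.1$ and $\kappa\norm{\bw}\le1$, and the
bounds on $p$ and $D$ follow. Moreover, $\nu^2\le N+a^2\le CN$, so
$s\nu\le CS$. Next,
\[
|p-s\nu a|\le s\norm{\bv_\perp}\norm{\bw_\perp}\le CS\norm{\bw_\perp}
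\le C\delta .
\]
We fix $\delta$ so that this is at most $1/6$, and obtain $c\le Sa\le C$.
Finally, either $s\le7\sigma$, or $\nu\ge R/2$, in which case
$s\le CS/\nu\le C\rho$ by $h_3\le1$. So $s\le1/4$ provided that $\rho$ is
small.
\end{proof}

The drift of $h_1$ becomes exponentially weak as $\bv$ grows. What saves us is
that the effects of noise and of weight decay on $h_1$ weaken at the same
rate. To record this, put $n_1=1/N\le1$, and $n_j=1$ for $j\ge2$.

\begin{lemma}\label{lem:drift}
If $\bz\in\Omega$ and $h_j(\bz)\ge1/2$, then $\dot h_j\le-\kappa^4n_j/2$.
\end{lemma}

\begin{proof}
We have $\partial_a\Lambda=r(\kappa\cos\phi-s\nu)$ and
$\nabla_{\bw_\perp}\Lambda=\bw_\perp-sr\bv_\perp$. By \lemref{lem:geometry},
$s\nu\ge cS\ge2\kappa$ and $\norm{\bv_\perp}\le C\nu$, so
$\norm{\nabla\Lambda}^2\ge c(S^2r^2+\norm{\bw_\perp}^2)$. By \eqref{eq:F},
$\norm{\nabla(F-\Lambda)}\le C\kappa$. Therefore, on all of $\Omega$,
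\begin{equation}\label{eq:Lambda}
\dot\Lambda\le-\frac12\norm{\nabla\Lambda}^2+\frac12\norm{\nabla(F-\Lambda)}^2
\le-c\left(S^2r^2+\norm{\bw_\perp}^2\right)+C\kappa^2 .
\end{equation}
Fix $L$ so that $Lc\ge2$ for this $c$. Then $\dot M\le C\kappa^2$. We now treat
the five functions in turn, using \eqref{eq:slow}, \lemref{lem:geometry}, and
the bounds $\sqrt\sigma/4\le S\le\rho/\kappa$ and $1/6\le bp\sin\phi\le3$.

\emph{Case $j=1$.} Since $a\ge c/S\ge c\kappa/\rho$, for small $\rho$ we have
\[
\dot h_1=\frac{\dot M-h_1\dot N}{N}\le\frac{C\kappa^2-c\kappa^2/\rho}{N}
\le-\frac{\kappa^2}{N}.
\]

\emph{Case $j=2$.} Here
\[
\min\{1,S^2\}\,\Lambda\ge\frac{\delta^2}{4}\min\{S^2,S^{-2}\}
\ge\frac{\delta^2\kappa^2}{4\rho^2}.
\]
So for small $\rho$, the negative term in \eqref{eq:Lambda} absorbs the
positive one, and
$\dot\Lambda\le-c\min\{1,S^2\}\Lambda\le-c\sigma\Lambda$. Since
$|\dot S/S|\le C\kappa$, we get
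$\dot h_2/h_2\le-c\sigma+C\kappa\le-\kappa$. This is the last requirement on
$\rho$, which we now fix.

\emph{Case $j=3$.} Here $S\ge\rho/(2\kappa)$. Thus $a$ and $\norm{\bw_\perp}$
are at most $C\kappa/\rho$, and $N\ge S^2\ge\rho^2/(4\kappa^2)$. Hence
$\dot S/S\le\kappa^4(C/\rho^3-K/6)$. We fix $K\ge6$ so that this is at most
$-\kappa^4$.

\emph{Case $j=4$.} Here $S\le1$, so $a\ge c$, and
$\dot S/S\ge c\kappa^3-3K\kappa^4\ge\kappa^4$.

\emph{Case $j=5$.} We have $\dot E/E\le-K\kappa^4/6\le-\kappa^4$.
\end{proof}

\begin{lemma}\label{lem:poly}
There is an absolute constant $C_1$ such that the following holds for every
$P\ge R^{C_1}$, every $\bz\in\Omega$ and every $j$:
\begin{enumerate}
\item $R(1+g_{\max}(\bz))\le P/2$ and
$|\inner{\nabla h_j(\bz),\bz}|\le Pn_j(\bz)$.
\item At every point within distance $1/P$ of $\bz$, we have $a,\nu,N>0$,
$s<1/2$, and $\norm{\nabla h_j}^2+\norm{\nabla^2h_j}\le Pn_j(\bz)$.
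\end{enumerate}
\end{lemma}

\begin{proof}
Write $\poly$ for any quantity bounded by an absolute power of $R$, and assume
$R\ge\max\{d,1/\sigma\}$. On $\Omega$, each of $\norm{\bw}$, $|\theta|$, $s$,
$s\norm{\bv}$, $S$ and $1/S$ is $\poly$. In $p$ and in the output of the
network, $\bv$ appears only multiplied by $s$. Hence $g_{\max}$ and the first
two derivatives of $p$, $r$ and $\Lambda$ are $\poly$. So are
$\inner{\nabla p,\bz}=(2-\kappa\theta)p$ and, in turn,
$\inner{\nabla\Lambda,\bz}$.

By \eqref{eq:cone} and \lemref{lem:geometry}, $\nabla N=\Ocal(\nu)$,
$\nabla^2N=\Ocal(1)$ and $N=\Theta(\nu^2)$. So the first two derivatives of
$\log S$ are $\poly$, and so is
\[
\inner{\nabla\log S,\bz}=-\kappa\theta-\kappa^2\norm{\bw}^2+1-\frac1{\sigma N}.
\]
This covers $h_2,h_3,h_4$. For $h_5$, the factor
$e^{-\kappa^2\norm{\bv}^2/2}$ absorbs all powers of $\kappa\norm{\bv}$ which
arise from differentiation.

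For $h_1$, we have $\nabla M=\nu\cdot\poly$, $\nabla^2M=\poly$ and $0<M\le N$.
By the quotient rule, $\nabla h_1=\poly/\nu$ and $\nabla^2h_1=\poly/\nu^2$.
Moreover, $\inner{\nabla M,\bz}=2M+\poly$ and $\inner{\nabla N,\bz}=2N+\poly$.
The leading terms cancel in
\[
\inner{\nabla h_1,\bz}=\frac{\inner{\nabla M,\bz}-h_1\inner{\nabla N,\bz}}{N}
=\frac{\poly}{N}.
\]

Finally, $a\ge c\kappa$ and $\nu\ge1$ on $\Omega$. So for large $C_1$, a
displacement of length $1/P$ changes each of $a,\nu,s,N,M,S$ by a factor
$1+o(1)$, and the derivative bounds above persist up to constant factors.
\end{proof}

\begin{lemma}\label{lem:entry}
Let $\sigma$ be small enough, let $C_0\ge8$, and let $R$ be large enough. For
each $\bz_0\in\Kcal$ there is a stopping time $t_0\le\infty$ such that with
probability at least $1-e^{-R^3}$, the following holds. Up to time $t_0$, the
iterates lie in a bounded set independent of $R$ and satisfy $F\ge1/8$. If
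$t_0<\infty$, then $\bz_{t_0}\in\Omega$ and $h_j(\bz_{t_0})<1/2$ for all $j$.
\end{lemma}

\begin{proof}
As $R\to\infty$, $F$ converges in $C^2$ on compact sets to
\[
F_\infty=\frac12\norm{\bw_\perp}^2+\frac12r^2+\frac14,\qquad
r=\frac1{\sqrt2}-\sigma\bw^\top\bv .
\]
The gradient flow of $F_\infty$ is \eqref{eq:ode} with $\kappa=0$ and
$s=\sigma$. We first follow this flow from $\bz_0$. In this proof, constants
may depend on $\Kcal$, but not on $\sigma$ until it is fixed.

Since $F_\infty$ decreases, $|r|\le C$. For small $\sigma$ we have
$r(0)\ge1/2$. Let $T_1$ be the first time at which $r=\delta/4$, and let
$J(t)=\sigma\int_0^tr$. Then $(a\pm\nu)(t)=(a\pm\nu)(0)\,e^{\pm J(t)}$, where
$(a+\nu)(0)\ge c$. Before time $T_1$, the quantity
$Z=\norm{\bw_\perp}^2+\norm{\bv_\perp}^2$ satisfies
\[
\dot Z=-2\norm{\bw_\perp}^2+4\sigma r\,\bw_\perp^\top\bv_\perp
\le2\sigma^2r^2Z\le C\sigma\dot JZ ,
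\]
so $Z\le Ce^{C\sigma J}$. Using $4a\nu=(a+\nu)^2-(a-\nu)^2$, we get
\[
ce^{2J}-C-Ce^{C\sigma J}\le\bw^\top\bv\le1/\sigma .
\]
For small $\sigma$ this implies $e^{2J}\le C/\sigma$, and hence $Z\le C$.
Since $\dot J\ge\sigma\delta/4$, the time $T_1$ is finite. For fixed $\sigma$,
both $T_1$ and the trajectory up to $T_1$ are bounded uniformly over $\Kcal$.

At time $T_1$ we have $\sigma a\nu=1/\sqrt2-\delta/4+\Ocal(\sigma)$,
$\nu^2-a^2=\Ocal(1)$ and $a+\nu>0$. So for small $\sigma$, we have $a,\nu\ge1$
and $J(T_1)\ge1$. The latter gives $T_1\ge c/\sigma$, and the equation for
$\bw_\perp$ then yields
$\norm{\bw_\perp(T_1)}\le Ce^{-T_1}+C\sigma=\Ocal(\sigma)$. Evaluating the
$h_j$ at this point with $\kappa=0$, we find that
\[
(h_1,\ldots,h_5)\to\left(\tfrac14,\tfrac1{32},0,\tfrac14,\tfrac14\right)
\qquad\text{as }\sigma\to0,
\]
uniformly over $\Kcal$. Fix $\sigma$ so that all five values are at most
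$1/3$.

Let $t_0$ be the first $t$ with $\sum_{i<t}\eta_i\ge T_1$. Consider the
iterates until time $t_0$, or until they leave the unit neighborhood of the
trajectories above. They form an Euler scheme for the flow of $F_\infty$, with
steps at most $R^{-C_0}$, a bias which is $o(1)$ as $R\to\infty$, and
martingale errors. By \eqref{eq:oracle}, the error at step $t$ is
$\Ocal(R\eta_t)$, and $\sum_{t<t_0}\eta_t^2\le(T_1+1)R^{-C_0}$. By the maximal
form of Azuma's inequality, all partial sums of these errors have norm at most
$1/R$, except with probability
$2\dim(\bz)\exp(-cR^{C_0-4})\le e^{-R^3}$. On this event, the discrete
Gr\"onwall inequality keeps the iterates within $o(1)$ of the flow up to time
$t_0$. The lemma follows, because $F_\infty\ge1/4$, and because near the
endpoints of the trajectories, $\phi$ and the $h_j$ are continuous in
$(\bz,\kappa)$.
\end{proof}

We can now prove the theorem. Let $P=R^{C_1}$ with $C_1\ge5$ as in
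\lemref{lem:poly}, and set
\[
C_0=5C_1,\qquad c_0=\frac1{10K},\qquad T=\exp(c_0R^2).
\]
Thus $\eta_t,\lambda_t\le P^{-5}$. Condition on the history up to $t_0$,
assuming that the conclusion of \lemref{lem:entry} holds and that
$t_0<\infty$. Let $t_1$ be the first time after $t_0$ at which
$\bz_t\notin\Omega$.

For all $t<t_1$ we have $\norm{\bg_t+\bxi_t}\le P/2$. Since $\lambda_t$ is
non-increasing,
\[
\lambda_{t+1}\norm{\bz_{t+1}}\le
(1-\eta_t\lambda_t)\lambda_t\norm{\bz_t}+\eta_t\lambda_tP/2 ,
\]
so by induction
\begin{equation}\label{eq:decay}
\lambda_t\norm{\bz_t}\le P/2\qquad\text{and}\qquad
\norm{\bz_{t+1}-\bz_t}\le\eta_tP\le P^{-4}.
\end{equation}
By \lemref{lem:poly}, such a step from $\Omega$ preserves $a,\nu,N>0$, and
changes each $h_j$ by at most $P^{-3}$.

Next, the condition on $\phi$ cannot fail by time $T$. Indeed, for
$t_0\le t<\min\{t_1,T\}$, \lemref{lem:geometry} gives
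\begin{equation}\label{eq:angle}
4\sigma\le e^{\kappa\theta}=\frac{\sigma}{s}\le C\nu\le C(\norm{\bz_0}+T).
\end{equation}
Hence $|\phi-\pi/4|=K\kappa^2|\kappa\theta|\le1/10+o(1)$. One more step changes
$\phi$ by $o(1)$, and $1/10<\pi/12$. So if $t_1\le T$, then
$h_j(\bz_{t_1})>1$ for some $j$.

Let $\mu=R^3$ and $\Psi_j=\exp(\mu(h_j-1))$, and let $t_0\le t<t_1$. If
$h_j(\bz_t)<1/2$, then $\Psi_j(\bz_{t+1})\le e^{-\mu/4}$. Otherwise,
Lemmas~\ref{lem:drift} and~\ref{lem:poly} give
\[
\inner{\nabla h_j,\nabla F+\lambda_t\bz_t}
\ge\left(\frac{\kappa^4}{2}-\lambda_tP\right)n_j\ge\frac{n_j}{P}
\]
at $\bz_t$. Along the step we have $\Psi_j\le2\Psi_j(\bz_t)$, and so
$\norm{\nabla^2\Psi_j}\le2\mu^2Pn_j\Psi_j(\bz_t)$. By Taylor's theorem,
\begin{equation}\label{eq:super}
\E\left[\Psi_j(\bz_{t+1})\mid\text{past}\right]
\le\Psi_j(\bz_t)\left(1-\frac{\eta_t\mu n_j}{P}+\eta_t^2\mu^2P^3n_j\right)
\le\Psi_j(\bz_t),
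\end{equation}
where we used $\eta_t\mu P^4\le1$. In either case, the conditional expectation
of $\Psi_j$ grows by at most $e^{-\mu/4}$ per step. Since
$\Psi_j(\bz_{t_0})\le e^{-\mu/2}$, optional stopping and Markov's inequality
give
\[
\Pr(t_1\le T)\le5(T+1)e^{-R^3/4}.
\]
Together with the failure probability of \lemref{lem:entry}, this is less than
$e^{-R^2}$ for large $R$.

For the last assertion of the theorem, the method is deterministic given its
schedule. The error terms in \lemref{lem:entry} vanish and \eqref{eq:super}
holds without the expectation, so no $h_j$ ever exceeds $1$. Moreover, if
$\lambda_t\ge1/T$, then \eqref{eq:decay} gives $\nu\le PT$ at all times. Using
this in \eqref{eq:angle} shows that the condition on $\phi$ never fails
either. Hence $t_1=\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:multi}}

Draw $j$ uniformly from $\{1,\ldots,k\}$, and then draw $(\bx,y)$ from the
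distribution of \thmref{thm:lower} with parameter $R+j$. The label is the pair
$(y,j)$, and the loss is $\ell(\mathbf{p};(y,j))=\frac12(p_j-y)^2$. The index
$j$ is determined by $|x_1|=1/(R+j)$. Let the branch output $\be_j$ times the
corresponding scalar branch, evaluated with parameter $\theta_j$. The linear
predictor with rows $(R+j)\be_1^\top$ has zero loss.

Let $\bz^j$ consist of the $j$-th row of $W$, the $j$-th column of $V$, and
$\theta_j$. Then $F=\frac1k\sum_jF^j(\bz^j)$, where $F^j$ is the objective of
\thmref{thm:lower} with parameter $R+j$. The block $\bz^j$ follows
\eqref{eq:alg} for $F^j$, with step size $\eta_t/k$, weight decay
$k\lambda_t$, and a gradient estimate satisfying \eqref{eq:oracle}.

The events $W_{j1}+V_{1j}<0$ are independent and have probability $1/2$. By
Hoeffding's inequality, at least $k/4$ of them occur, except with probability
$e^{-k/8}$. Choose $\Kcal$ so that all the corresponding blocks start in
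$\Kcal$, except with probability $\delta/2$. For large $R$, all these blocks
keep $F^j\ge1/8$ for $\exp(c_0R^2)$ steps, except with probability
$ke^{-R^2}\le\delta/2$. In that case $F\ge1/32$. \qed

\subsection{Proofs of \thmref{thm:key} and Corollary~\ref{cor:log}}

Let $\nabla\ell$ denote the gradient of the loss at the network's output, and
put $G=\E[\nabla\ell\,\bx^\top]$ and
$\Gamma=\E[\nabla\ell\,f_\theta(\bx)^\top]$. Then
\[
\nabla_WF=G+\Gamma V^\top\qquad\text{and}\qquad\nabla_VF=W^\top\Gamma .
\]
The main step is to bound $\Gamma$. Since $d>k$, there is a unit vector $\ba$
with $W\ba=\mathbf{0}$. Weight decay forces $V$ to nearly vanish in this
direction, because $\lambda V^\top\ba=(\nabla_VF_\lambda)^\top\ba$. Thus
$\norm{V^\top\ba}\le1/(1+\norm{f_\theta}_2)$, and by
Assumption~\ref{ass:main},
\[
\E\left[\left(\ba^\top(\bx+Vf_\theta(\bx))\right)^2\right]\le(1+1)^2=4 .
\]
For $\bb\in\reals^k$ and $\bc\in\reals^m$, replace $(W,V)$ by
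$(W+t\bb\ba^\top,V+t\ba\bc^\top)$. The output changes by
\[
t\,\bb\,\ba^\top(\bx+Vf_\theta(\bx))+t^2\,\bb\,\bc^\top f_\theta(\bx).
\]
So the second derivative of $F$ at $t=0$ is at most
$4\norm{\bb}^2+2\bb^\top\Gamma\bc$. The second-order condition at $\bz$ now
gives
\[
(4+2\lambda)\norm{\bb}^2+2\bb^\top\Gamma\bc+2\lambda\norm{\bc}^2\ge0
\qquad\text{for all }\bb,\bc .
\]
Hence $\norm{\Gamma}^2\le2\lambda(4+2\lambda)$, and in particular
$\norm{\Gamma}\le4\sqrt\lambda$.

By convexity of the loss,
\begin{align*}
F(\bz)-\E\left[\ell(W^*\bx+U^*f_\theta(\bx);y)\right]
&\le\inner{G,W-W^*}+\inner{\Gamma,WV-U^*}\\
&=\inner{\nabla_WF,W-W^*}+\inner{\Gamma,W^*V-U^*}.
\end{align*}
The second term is at most $4\sqrt\lambda\,(R\norm{V}_{Fr}+\norm{U^*}_*)$,
since $\norm{W^*V}_*\le\norm{W^*}_{Fr}\norm{V}_{Fr}$. The first term equals
\[
\inner{\nabla_WF_\lambda-\lambda W^*,W-W^*}-\lambda\norm{W-W^*}_{Fr}^2
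\le\frac{(\lambda+\lambda R)^2}{4\lambda}\le\lambda R^2 .
\]
This proves the theorem.

For the corollary, let $\lambda=\tau/(1+\norm{\bz}^2)$. At $\bz$, the
logarithmic penalty has gradient $\lambda\bz$ and Hessian at most $\lambda I$.
So the local minimum $\bz$ is $\lambda$-stationary. Since $\lambda\le\tau$ and
$\lambda\norm{\bz}^2\le\tau$, the theorem gives the claim. \qed

\subsection{Proof of \thmref{thm:anneal}}

Let $W^*$ minimize $F_{lin}$ over the ball of radius $R$, and define
\[
X_n=\lambda_n\norm{\bz^{(n)}}^2,\qquad
\Phi_n=F_{\lambda_n}(\bz^{(n)})-F_{lin}(W^*)+\lambda_n-\frac\epsilon2 .
\]
Then $\Phi_0\le\bar F$. By the definition of an annealed sequence, and by
\thmref{thm:key} with $\lambda_n(R^2+1)\le\epsilon/2$, we have respectively
\[
\Phi_{n+1}\le\Phi_n-\frac{X_n}{4}
\qquad\text{and}\qquad
\Phi_n\le4R\sqrt{X_n}+\frac{X_n}{2}.
\]
Thus $\Phi_n$ is non-increasing, and whenever it is positive,
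\[
\Phi_{n+1}\le\Phi_n-\min\left\{\frac{\Phi_n}{4},\frac{\Phi_n^2}{256R^2}\right\}.
\]
After $\lceil4\log\bar F\rceil$ stages we have $\Phi_n\le64R^2$. From then on,
$1/\Phi_n$ increases by at least $1/(256R^2)$ per stage for as long as
$\Phi_n$ is positive. After $\lceil512R^2/\epsilon\rceil$ further stages,
$\Phi_n\le\epsilon/2$. This proves the first part.

For the second part we use Theorem~3 of \citet{jin2017escape}. Let $h\ge0$
have a $\beta$-Lipschitz gradient and a $\beta$-Lipschitz Hessian, and let
$\epsilon'\le\beta$. Started at a point of value at most $\Delta$, their
perturbed gradient descent returns, with probability $1-\delta'$, an iterate
with $\norm{\nabla h}\le\epsilon'$ and
$\nabla^2h\succeq-\sqrt{\beta\epsilon'}I$, within
\[
\Ocal\left(\frac{\beta\Delta}{\epsilon'^2}
\log^4\frac{\dim(\bz)\beta\Delta}{\epsilon'^2\delta'}\right)
\]
steps. The algorithm takes gradient steps of size at most $1/\beta$. It adds
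perturbations of norm at most $\epsilon'/\beta$, only at points with
$\norm{\nabla h}\le\epsilon'$, and only if the value is lower than at the
previously perturbed point. Hence the value never exceeds its initial level by
more than $2\epsilon'^2/\beta$.

Our objective is not globally smooth, so we localize it. Let $\chi$ be a fixed
semialgebraic $C^3$ radial cutoff with values in $[0,1]$, equal to $1$ on the
unit ball and to $0$ outside the ball of radius $2$. Put
\begin{equation}\label{eq:cutoff}
\tilde F_\lambda(\bz)=\chi(\bz/r_\lambda)F(\bz)+\frac\lambda2\norm{\bz}^2,
\qquad r_\lambda=\sqrt{2(\bar F+3)/\lambda}.
\end{equation}
Then $\tilde F_\lambda\le F_\lambda$. A point with
$\tilde F_\lambda\le\bar F+2$ has norm less than $r_\lambda$, so the two
functions agree near it. The gradient and Hessian of $\tilde F_\lambda$ are
$\beta$-Lipschitz for some $1\le\beta\le\poly(B,\bar F,1/\lambda)$.

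In stage $n$, run the algorithm on $\tilde F_{\lambda_n}$ from $\bz^{(n-1)}$,
with
\[
\epsilon'=\min\left\{\frac{\lambda_n^2}{\beta},\
\frac{\lambda_n}{1+B(1+r_{\lambda_n})^q}\right\}.
\]
The value rises by at most $\lambda_n$ during the stage, and
$\sum_n\lambda_n\le1$. So all iterates have value at most $\bar F+1$, and the
cutoff is never active. The output $\bz^{(n)}$ is $\lambda_n$-stationary with
probability $1-\delta'$. Taking $\delta'$ to be $\delta$ divided by the number
of stages, we obtain an annealed sequence with probability $1-\delta$. For the
stages required by the first part,
$1/\lambda_n\le\poly(\bar F)\exp(\Ocal(R^2/\epsilon))/\lambda_0$, which gives
the stated number of steps.

Lastly, the procedure can be put in the form of \eqref{eq:alg}. Begin with one
plain gradient step, merge each perturbation into the gradient step before it,
and end stage $n$ as soon as a $\lambda_n$-stationary iterate appears. For a
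given $\alpha$, take $\lambda_0\le\alpha$ and $\beta\ge1/\alpha$, and reduce
$\epsilon'$ by a constant factor so that $\norm{\bxi_t}\le1$. The result is an
$\alpha$-small gradient method. \qed

\subsection{Proof of \thmref{thm:constant}}

Let $\mathcal{Z}_\lambda$ be the set of local minima of $F_\lambda$ with value
at most $\bar F$. If $F$ is $C^2$, enlarge it to the set of all critical
points with value at most $\bar F$. We claim that
\begin{equation}\label{eq:vanish}
\sup_{\bz\in\mathcal{Z}_\lambda}\lambda\norm{\bz}^2\to0
\qquad\text{as }\lambda\to0,
\end{equation}
where an empty supremum is $0$. We use three standard properties of o-minimal
structures \citep{dries1996geometric}: definable subsets of $\reals$ are
finite unions of points and intervals, definable families of non-empty sets
have definable selections, and definable functions of one variable are
piecewise $C^1$.

If \eqref{eq:vanish} fails, then for some $\gamma>0$, there are arbitrarily
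small $\lambda$ for which some $\bz\in\mathcal{Z}_\lambda$ has
$\lambda\norm{\bz}^2\ge\gamma$. The set of such $\lambda$ is definable, so it
contains an interval $(0,\lambda')$. After shrinking this interval, we can
select such a point $\bz(\lambda)$ so that $\bz(\lambda)$ and
$F(\bz(\lambda))$ are $C^1$ in $\lambda$. The function
$u\mapsto F_\lambda(\bz(u))$ has derivative zero at $u=\lambda$, because
$\bz(\lambda)$ is a local minimum or a critical point. Therefore
\[
\frac{d}{d\lambda}F_\lambda(\bz(\lambda))=\frac12\norm{\bz(\lambda)}^2
\ge\frac{\gamma}{2\lambda}.
\]
The right-hand side is not integrable at $0$, which contradicts
$0\le F_\lambda(\bz(\lambda))\le\bar F$. This proves \eqref{eq:vanish}.

Choose $W^*$ with $F_{lin}(W^*)\le\inf F_{lin}+\epsilon/2$. By
\thmref{thm:key} and \eqref{eq:vanish}, for all small $\lambda$, every
$\lambda$-stationary point of $\mathcal{Z}_\lambda$ satisfies
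$F\le\inf F_{lin}+\epsilon$. This gives the first part.

For the second part, the function $\tilde F_\lambda$ of \eqref{eq:cutoff} is
definable and $C^2$, and its Hessian is bounded by some $\beta$. With a step
size below $1/\beta$, gradient descent decreases $\tilde F_\lambda$. So from
any $\bz_0$ with $F_\lambda(\bz_0)\le\bar F$, it stays bounded and coincides
with gradient descent on $F_\lambda$. For a definable function with
$\beta$-Lipschitz gradient and such a step size, every bounded gradient
descent sequence converges to a critical point
\citep{kurdyka1998gradients,attouch2013convergence}. For a $C^2$ function with
Hessian bounded by $\beta$ and such a step size, the initial points whose
limit has a negative Hessian eigenvalue form a null set \citep{lee2017first}.
Hence for almost every $\bz_0$, the limit is a $\lambda$-stationary point of
$\mathcal{Z}_\lambda$. \qed

\subsection{Proof of \thmref{thm:flow}}

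Constants in this proof may depend on $\Kcal$, but not on $A\ge1$. Put
$\bq=Ae^\theta V^\top\bw$ and $\bg=\bw+\bq-\be_1$. By \eqref{eq:cubic} and the
orthonormality of Hermite polynomials,
\[
F=\frac12\norm{\bg}^2+\frac12\left(1+e^{-\theta/2}\right)\norm{\bq}^2 .
\]
The flow exists for all time, since $F$ is smooth and non-negative. We have
$\nabla_\bw F=\bg+V\br$ and $\nabla_VF=\bw\br^\top$, where
$\br=Ae^\theta(\bg+(1+e^{-\theta/2})\bq)$. Also,
$\partial_\theta F=\bw^\top V\br-\frac14e^{-\theta/2}\norm{\bq}^2$. Hence
$Q=VV^\top-\bw\bw^\top$ and $\psi=\theta-\frac12\norm{\bw}^2$ satisfy
\begin{equation}\label{eq:Q}
\dot Q=\bg\bw^\top+\bw\bg^\top,\qquad
\dot\psi=\bw^\top\bg+\frac14e^{-\theta/2}\norm{\bq}^2 .
\end{equation}
Choose $\gamma>0$ with $Q\succeq3\gamma I$ on $\Kcal$. Let $T^*\le\infty$ be
the first time at which $\int_0^t\norm{\bw}\norm{\bg}$ reaches $\gamma$. We
will show that $T^*=\infty$.

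Before $T^*$, \eqref{eq:Q} gives $VV^\top\succeq Q\succeq\gamma I$ and
$\theta\ge\psi\ge-C$. Since $\norm{\bg},\norm{\bq}\le\sqrt{2F}$, it follows
that
\begin{equation}\label{eq:wsmall}
\norm{\bw}\le\frac{Ce^{-\theta}\sqrt F}{A}
\qquad\text{and}\qquad
\norm{\bw}\norm{\bg}\le\frac{Ce^{-\theta}F}{A}.
\end{equation}
Moreover, $F$ is $cA^2$-strongly convex in $\bw$. As $V$ is invertible, some
$\bw$ of norm $\Ocal(1/A)$ gives $\bq=\be_1/(2+e^{-\theta/2})$. So for large
$A$,
\[
\min_\bw F\le\frac12-\frac{1}{2(2+e^{-\theta/2})}+\Ocal(1/A)\le\frac12-2c_1
\]
for a constant $c_1>0$. By strong convexity,
$\dot F\le-cA^2(F-\frac12+2c_1)$. The initial value is at most $CA^2$, so
\[
F(\bz(t))\le\frac12-2c_1+CA^2e^{-cA^2t}\qquad\text{for }t<T^* .
\]
By \eqref{eq:wsmall}, the times before $\min\{1,T^*\}$ contribute at most
$C/A$ to $\int\norm{\bw}\norm{\bg}$.

For $1\le t<T^*$ and large $A$, we have $F\le\frac12-c_1$. Then
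$\norm{\bg}\le1-c_1$ and $\norm{\bw}\le C/A$, which force
$\norm{\bq}\ge c_1/2$. By \eqref{eq:Q}, \eqref{eq:wsmall} and $\theta\ge-C$,
\[
\dot\psi\ge\frac{c_1^2}{16}e^{-\theta/2}-\frac{C}{A}e^{-\theta}
\ge ce^{-\theta/2}.
\]
Since $\theta\ge\psi$, we conclude that
$\norm{\bw}\norm{\bg}\le(C/A)\,e^{-\psi/2}\dot\psi$. The integral of the
right-hand side is at most $C/A$, because $\psi\ge-C$. Altogether,
$\int_0^{T^*}\norm{\bw}\norm{\bg}\le C/A<\gamma$ for large $A$, so
$T^*=\infty$.

Finally, suppose that $F<1/5$ at some time. Then $\norm{\bw}\le C/A$ by
\eqref{eq:wsmall}, and for large $A$,
\[
F\ge\frac12\norm{\bg}^2+\frac12\norm{\bq}^2\ge\frac14\norm{\bg-\bq}^2
=\frac14\norm{\bw-\be_1}^2>\frac15 ,
\]
which is a contradiction. \qed

\end{document}
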